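\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\DFA}{\textsc{dfa}\xspace}
\newcommand{\exptime}{\textsc{exptime}\xspace}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Mar}{\mathsf{Mar}}
\newcommand{\Av}{\mathit{Av}}
\newcommand{\Ant}{\mathit{Ant}}
\newcommand{\lo}{\underline{R}}
\newcommand{\up}{\overline{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\goal}{\mathtt{goal}}
\newcommand{\sink}{\mathtt{sink}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Probability of Responsibility in \LTLf:\\
Sharp Bounds, and Undecidability under\\ Independent Time-Varying Noise}
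\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is passively responsible for a harm if another strategy would have averted it against the same environment strategy. We study sharp bounds on the probability of this event, given the observed history, in finite, fully observable stochastic domains with known probabilities and an unbounded horizon. Their complexity depends on causal assumptions that no experiment can test. With no assumption, the bounds are computable in time polynomial in the product of the domain with the automaton of the \LTLf outcome. If chance events cannot be predicted from the past, actual or counterfactual, checking the lower bound is \exptime-complete. For structural causal models with independent noise and mechanisms that may vary in time, the bounds can be approximated, but comparing them with $1/2$ is undecidable, even for a fixed domain and formula. Exact bounds on the classical probability of necessity between two Markov chains are undecidable in the same models. Finally, under either of the last two assumptions, the highest probability of responsibility that could be proved against an almost surely stopping strategy cannot even be approximated.
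\end{abstract}

\section{Introduction}

An agent is \emph{passively responsible} for an outcome when the outcome occurred and another choice would have averted it, all else being equal \citep{LLM14,PGL23}. \citet{DLPP24} made this notion, and an \emph{inexcusable} refinement of it, algorithmic for strategies and \LTLf outcomes. In their setting ``all else'' is the strategy of the environment, and they stress that an observer sees only one history of it. They therefore attribute responsibility as soon as \emph{some} environment strategy compatible with the history warrants it, however unlikely that strategy is.

A claim of responsibility is normally held to a standard of proof, such as ``more likely than not''. We ask whether an algorithm can apply such a standard in very favorable conditions: the environment is finite and fully observable, and its transition probabilities are known.

Consider a variant of their plant-watering robot. The robot does nothing and the plant dies. It could have started an old pump, which works half of the time, or called a neighbor, who comes half of the time. The probability that it could have saved the plant depends on how these two events are correlated. Since the robot can try only one option, no experiment reveals the correlation. The most we can obtain is a pair of \emph{sharp bounds} over all causal models that fit the experiments, as in the theory of probabilities of causation \citep{RG89,TP00}.

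We show that the causal assumptions determine whether these bounds can be computed. Sizes refer to the product of the domain with the \DFA of the outcome, and counterfactual plays may have any finite length.
\begin{enumerate}
\item[(\emph{i})] Over all causal models, both bounds are computable in polynomial time.
\item[(\emph{ii})] Over models in which chance events cannot be predicted from the actual or counterfactual past, both bounds are rational and computable in exponential time. Checking the lower bound is \exptime-complete.
\item[(\emph{iii})] Our main result concerns structural causal models with independent noise \citep{Pearl09}, where each time step has its own mechanism. There are a fixed domain and a fixed formula for which \emph{no algorithm decides, given a history, whether the agent is responsible with probability at least $1/2$ in every such model}. The bounds can still be approximated.
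\item[(\emph{iv})] An agent may wish to anticipate the highest lower bound that any of its plays could establish. This takes polynomial time in case (\emph{i}). In cases (\emph{ii}) and (\emph{iii}), for strategies that stop almost surely, no algorithm distinguishes values near $0$ from values near $1$.
\end{enumerate}
All four results hold for both passive and inexcusable passive responsibility.

Earlier quantitative accounts start from a given distribution over causal settings \citep{CH04}, or allocate responsibility within a given stochastic game \citep{MN26}. Counterfactual inference in Markov decision processes (MDPs) often fixes one causal model \citep{OS19}. Closest to our work, \citet{LKP26} bound counterfactual transitions over all compatible models, step by step, and obtain tight bounds for a counterfactual policy by dynamic programming. \citet{ZS26} give sharp bounds for multistage interventions from a complete factual record. Both concern one counterfactual world at a time. Passive responsibility asks whether \emph{some} alternative succeeds, so it depends on the joint law of many such worlds. This is the source of result (\emph{iii}). For a finite horizon, \citet{HS23} bound the probability of necessity in latent-state models by polynomial optimization, and computing causal bounds is known to be NP-hard \citep{ZAC24}. To our knowledge, undecidability of sharp counterfactual bounds for finite, fully observed dynamics is new. We also obtain it for the probability of necessity itself.

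\section{Preliminaries}

Let $A$ and $O$ be explicitly listed finite sets of agent \emph{moves} and environment \emph{answers}, which are assignments to disjoint sets of atoms. A \emph{history} is a word in $(A\times O)^*$, and $\lambda$ is the empty word. \LTLf formulas are interpreted on nonempty histories \citep{DV13}. Each formula has an equivalent \DFA of at most doubly exponential size \citep{DV15}.

An \emph{agent strategy} is a function $\sigma:O^*\to A\cup\{\mathtt{stop}\}$, given as a finite transducer when it is an input. An \emph{environment strategy} is a function $\tau:A^+\to O$. We write $h_\tau(w)$ for the history in which the agent plays $w\in A^*$ against $\tau$, and $[h]$ for the set of environment strategies consistent with $h$. A pair $(\sigma,\tau)$ determines a \emph{play}. Unlike \citet{DLPP24}, we do not require $\sigma$ to stop on every trace. Among our hardness results, only Theorem~\ref{thm:ant} uses this freedom.

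Fix an \LTLf formula $\omega$, the harm. A history is \emph{good} if it is nonempty and satisfies $\neg\omega$. We say that $\sigma$ \emph{wins} against $\tau$ if their play is finite and good.

A \emph{stochastic domain} $\D$ has finitely many states, an initial state, rational answer probabilities $p(x\mid s,a)$, and a deterministic update $\delta(s,a,x)$. The product of $\D$ with the \DFA of the good histories is the \emph{arena} $(Q,q_0,\delta,p,G)$, in which the good histories are those ending in $G\subseteq Q$. We measure complexity in the size of the arena, with numbers in binary. A state $q$, or a pair $(q,a)$, is \emph{live} if $G$ can be reached from it by transitions of positive probability. We fix an integer $d$, of polynomial bit length, such that every positive transition probability is at least $1/d$.

For a history $h=(a_0,x_0)\cdots(a_{n-1},x_{n-1})$, let $h_t$ be its prefix of length $t$ and $q_t$ the arena state after $h_t$. Put $p_t=p(x_t\mid q_t,a_t)$ for $t<n$, and $p_t=1$ for $t\ge n$. We also use
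\[
r_t=\prod_{i=t}^{n-1}p_i,\qquad p(h)=r_0,\qquad B_t=A\setminus\{a_t\}\ \ (t<n),\qquad B_n=A .
\]
Thus $B_t$ lists the possible deviations after $h_t$.

The environment specification is the set $\Sigma_\D$ of strategies that give only answers of positive probability. Strategy $\sigma'$ \emph{dominates} $\sigma$ if it wins against every $\tau\in\Sigma_\D$ against which $\sigma$ wins.

We use the fact that minimal and maximal reachability probabilities in a finite MDP are attained by memoryless policies and are computable in polynomial time \citep[Chapter~10]{BK08}.

\section{Responsibility}

We first recall the two qualitative notions of \citet{DLPP24}. An \emph{$\omega$-play} of $\sigma$ is a finite play $h$ of $\sigma$ with $p(h)>0$ and $h\models\omega$.

\begin{definition}[Passive and Inexcusable Passive Responsibility]
Let $h$ be an $\omega$-play of $\sigma$ and $\tau\in\Sigma_\D\cap[h]$. The agent is passively responsible if some $\sigma'$ wins against $\tau$. It is inexcusably so if, in addition, $\sigma'$ can be chosen to dominate $\sigma$.
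\end{definition}

Passive responsibility thus holds exactly when the harm was \emph{avoidable}, that is, when $\tau$ belongs to
\[
\Av=\{\tau : h_\tau(w)\text{ ends in }G\text{ for some }w\in A^*\}.
\]
We write $\Av_m$ for the same event with $|w|\le m$.

\paragraph{Causal Models.}
A causal model specifies the joint law of the answers to all sequences of moves. Let $\F_t$ be the finite algebra generated by the answers $\tau(w)$ with $|w|\le t$. For a history $g$, let $p(x\mid g,a)$ denote the answer probability in the state reached by $g$.

\begin{definition}[Causal Models]
A model of $\D$ is a Borel probability measure $\mu$ on $O^{A^+}$ with $\mu([h])=p(h)$ for every history $h$. We consider four classes.
\begin{itemize}
\item $\All$ contains every model.
\item $\Seq$ contains the models with $\mu(\tau(wa)=x\mid\F_t)=p(x\mid h_\tau(w),a)$ for all $t$, $w\in A^t$, $a$ and $x$.
\item $\Ind$ contains the models generated by $\tau(wa)=f_{|w|}(h_\tau(w),a)$, where $f_0,f_1,\dots$ are independent random tables and each entry $f_t(g,a)$ has law $p(\cdot\mid g,a)$. Entries of one table may be correlated.
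\item $\Mar$ contains the models in $\Ind$ whose entries $f_t(g,a)$ depend on $g$ only through its last domain state.
\end{itemize}
\end{definition}

We have $\Mar\subseteq\Ind\subseteq\Seq\subseteq\All$. Every model is concentrated on $\Sigma_\D$, and all models give each agent strategy the same distribution of plays.

The class $\All$ assumes no independence across worlds, in the spirit of \citet{RR13}. The class $\Seq$ is the many-world version of bicausal couplings \citep{BBLZ17,Moulos20}. The classes $\Ind$ and $\Mar$ are structural causal models with independent noise. In particular, $\Mar$ consists of the equations $X_t=f_t(S_t,A_t,U_t)$ with independent $U_t$.

\paragraph{Attribution on Histories.}
Observing $h$ amounts to conditioning on $[h]$.

\begin{definition}[Probability of Responsibility]
For $p(h)>0$, let $R_\mu(h)=\mu(\Av\mid[h])$. The sharp bounds over a class $\Cl$ are
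\[
\lo_\Cl(h)=\inf_{\mu\in\Cl}R_\mu(h),\qquad \up_\Cl(h)=\sup_{\mu\in\Cl}R_\mu(h).
\]
The attribution problem asks, for an $\omega$-play $h$ and a rational $\theta$, whether $\lo_\Cl(h)=\theta$.
\end{definition}

The equality test serves to state completeness results. Our algorithms for $\All$ and $\Seq$ compute both bounds exactly. Passive attribution on histories in the sense of \citet{DLPP24} is the condition $\up_\All(h)>0$. Indeed, $\Av$ has finite witnesses, and drawing all table entries independently gives positive probability to every finite pattern that occurs in $\Sigma_\D$.

\paragraph{Anticipation.}
The lower bound is what can be proved against the agent. Before acting, the agent can ask how high it may become.

\begin{definition}[Anticipation]
$\Ant_\Cl(\sigma)$ is the supremum of $\lo_\Cl(h)$ over the $\omega$-plays $h$ of $\sigma$, or $0$ if there are none.
\end{definition}

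The inexcusable versions of these quantities replace $\Av$ by the event that the agent is inexcusably responsible.

\section{Responsibility and Model Properties}

Two structural facts underlie our results. Proofs of all theorems are in the Supplementary Material.

The first fact reduces the inexcusable notion to the passive one. It uses the argument behind the local characterization of best-effort strategies \citep{ADR21}. Call a prefix $h_t$ of a play of $\sigma$ \emph{winning} if some strategy that follows $h_t$ wins against all of $\Sigma_\D\cap[h_t]$. Call it \emph{abandoned} if $\sigma$ wins against none of $\Sigma_\D\cap[h_t]$. An $\omega$-play is itself abandoned.

\begin{theorem}\label{thm:ipr}
Let $h$ be an $\omega$-play of $\sigma$, with shortest abandoned prefix $h_{t^*}$, and let $\tau\in\Sigma_\D\cap[h]$. The agent is inexcusably responsible iff some prefix of $h$ is winning or some good history $h_\tau(w)$ extends $h_{t^*}$.

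For each of the four classes, the inexcusable bounds are therefore $1$ if some prefix is winning. Otherwise they are the passive bounds for the rest of $h$ in the arena restarted at $q_{t^*}$.
\end{theorem}

The second fact says exactly what a history reveals under $\Seq$. For a single counterfactual transition, the inequality appears in \citet{LKP26}. A \emph{request} is a word $wa\in A^+$ that is not a prefix of $a_0\cdots a_{n-1}$.

\begin{theorem}\label{thm:cond}
Let $p(h)>0$. A probability measure $\nu$ concentrated on $[h]$ equals $\mu(\cdot\mid[h])$ for some $\mu\in\Seq$ iff, for every request $wa$ with $|w|=t$ and every answer $x$,
\begin{equation}\label{eq:budget}
\nu(\tau(wa)=x\mid\F_t)\ \le\ p(x\mid h_\tau(w),a)/p_t \qquad \nu\text{-almost surely}.
\end{equation}
\end{theorem}

When $p_t=1$, summing over $x$ shows that \eqref{eq:budget} is an equality. So a counterfactual transition can be biased only at a time when the actual history took a random step.

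\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
\textbf{Models} & \textbf{Attribution} & \textbf{Anticipation}\\
\hline\hline
$\All$ & polynomial & polynomial\\
\hline
$\Seq$ & \exptime-complete; polynomial in $h$ and $\sigma$ & not approximable\\
\hline
$\Ind$, $\Mar$ & $\Pi^0_1$-complete, even for fixed $\D$ and $\omega$ & not approximable\\
\hline
\end{tabular}
\caption{Complexity in the sizes of the arena, the history and the strategy. Inapproximability holds for strategies that stop almost surely.}
\label{tab:main}
\end{table}

\begin{theorem}\label{thm:table}
Table~\ref{tab:main} holds for passive and for inexcusable passive responsibility.
\end{theorem}

\noindent\textbf{Example 1.}
Return to the idle robot, whose history $h$ has probability $1$. Over $\All$, the success of the pump and the arrival of the neighbor may coincide or exclude each other, so the bounds are $1/2$ and $1$. Suppose that the pump responds at once and the neighbor one step later. Over $\Seq$ the two events are then independent, and both bounds equal $3/4$. The robot is more likely than not responsible, although no strategy saves the plant with probability above $1/2$.

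\section{Checking Techniques}

\paragraph{Arbitrary Models.}
For $V\in[0,1]^Q$, write $V(q,a)=\sum_x p(x\mid q,a)V(\delta(q,a,x))$. The algorithm for $\All$ has three steps.
\begin{enumerate}
\item Compute the maximal probability $L(q)$ of reaching $G$ from each state $q$, viewing the arena as an MDP.
\item Compute the vector $U\in[0,1]^Q$ that maximizes $\sum_q U(q)$, subject to $U(q)=0$ for states that are not live and $U(q)\le\sum_a U(q,a)$ for $q\notin G$.
\item For $t\le n$, put $\ell_t=u_t=1$ if $q_t\in G$. Otherwise put $\ell_t=\max_{a\in B_t}L(q_t,a)$, with $\max\emptyset=0$, and $u_t=\min\{1,\sum_{a\in B_t}U(q_t,a)\}$.
\end{enumerate}

\begin{theorem}\label{thm:all}
For $p(h)>0$,
\[
\lo_\All(h)=\max_{0\le t\le n}\Bigl(1-\frac{1-\ell_t}{r_t}\Bigr),\qquad
\up_\All(h)=\min\Bigl\{1,\ \sum_{t=0}^{n}\frac{u_t}{r_t}\Bigr\}.
\]
These bounds and $\Ant_\All(\sigma)$ are computable in polynomial time.
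\end{theorem}

\paragraph{Sequential Models.}
For two Markov chains, optimizing over bicausal couplings is a dynamic program \citep{Moulos20}. Here the number of counterfactual worlds grows without bound. We show that it suffices to count them up to a cutoff.

The bounds are $1$ if some $q_t$ is in $G$, so assume otherwise. The \emph{type} of a request $wa$ is $(q,a)$, where $q$ is the state after $h_\tau(w)$. For $N\ge1$, define an MDP $\M_N$ as follows.
\begin{enumerate}
\item Its states are a target and the pairs $(t,c)$, where $t\le n$ and $c$ assigns a count $c_{q,a}\le N$ to each live type. Initially $t=0$, and there is one request of each live type $(q_0,b)$ with $b\in B_0$.
\item A \emph{decision} at $(t,c)$ is a distribution over vectors $(k_{q,a,x})$ of natural numbers with $\sum_xk_{q,a,x}=c_{q,a}$, such that
\[
\mathbb{E}[k_{q,a,x}]\le c_{q,a}\,p(x\mid q,a)/p_t .
\]
\item If $k_{q,a,x}>0$ for some $\delta(q,a,x)\in G$, the next state is the target. Otherwise, each answer $x$ to type $(q,a)$ creates one request of type $(\delta(q,a,x),b)$ for each $b\in A$. If $t<n$, we add one request $(q_{t+1},b)$ for each $b\in B_{t+1}$ and increment $t$. Types that are not live are dropped, and counts are capped at $N$.
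\end{enumerate}

\begin{theorem}\label{thm:seq}
$\lo_\Seq(h)$ is the minimal probability of reaching the target in $\M_1$, and $\up_\Seq(h)$ is the maximal one in $\M_N$ for $N=d^{|Q|}$. Both are rational and computable in time exponential in the arena and polynomial in $|h|$. Attribution over $\Seq$ is \exptime-complete, already for $\omega=\Box\neg\mathit{safe}$.
\end{theorem}

\paragraph{Independent Noise.}
A decision in $\M_N$ may depend on the states of all worlds. With independent noise, the mechanism in one world cannot consult the state of another. Choosing a model then resembles choosing strategies for players who share randomness but cannot communicate. Truncating the horizon still approximates the bounds, but no exact method exists.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Cl$ be $\Ind$ or $\Mar$, and let $\omega=\Box\neg\mathit{safe}$. There are fixed stochastic domains $\D_-$ and $\D_+$ such that, given an $\omega$-play $h$ of a finite sequence of moves:
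\begin{enumerate}
\item in $\D_-$, deciding $\lo_\Cl(h)\ge 1/2$ is $\Pi^0_1$-complete, and so is deciding $\lo_\Cl(h)=1/2$;
\item in $\D_+$, deciding $\up_\Cl(h)>1/2$ is $\Sigma^0_1$-complete.
\end{enumerate}
Given any arena and any history of positive probability, both bounds can be computed to any prescribed precision.
\end{theorem}

The proof uses two counterfactual worlds. In the first, a \emph{worker} reads uniformly random letters and evaluates a polynomial on their counts. In the second, an \emph{examiner} secretly takes one of two roles. As a \emph{selector}, it survives only rarely, so the model can make its survival coincide with any chosen word of the worker. As an \emph{inspector}, it penalizes models in which the worker's letters depend on the worker's own state. The observed history supplies the input through the time of a single coin toss.

The construction also applies to the \emph{probability of necessity} \citep{TP00}. Let a binary treatment select one of two finite Markov chains, each absorbed almost surely in success or failure. The probability of necessity is the probability that the second chain succeeds, given that the first fails.

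\begin{corollary}\label{cor:pn}
Given two such chains with rational probabilities and a rational $\theta$, it is undecidable whether the sharp lower bound on the probability of necessity over $\Mar$ equals $\theta$. The same holds for the upper bound, and over $\Ind$.
\end{corollary}

Theorem~\ref{thm:main} needs some dependence on time or memory. Suppose that all tables of a model in $\Mar$ must have the same law, which is the time invariance assumed by \citet{HS23}. The model then has finitely many real parameters. The set of arena states occupied at depth $t$ evolves as a finite Markov chain, also after conditioning on $[h]$ if we count the first $n$ steps. Its reachability probabilities are first-order definable in the parameters, so comparing the bounds with a rational is decidable \citep{Tarski51}. The witnesses in our proof of Theorem~\ref{thm:main} violate time invariance at only finitely many steps.

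Anticipation ranges over unboundedly many histories, and here even approximation fails.

\begin{theorem}\label{thm:ant}
Let $\Mar\subseteq\Cl\subseteq\Seq$, $0<\epsilon<1/2$ and $\omega=\Box\neg\mathit{safe}$. No algorithm, given a domain and a finite-state strategy $\sigma$ that stops almost surely, distinguishes $\Ant_\Cl(\sigma)\le\epsilon$ from $\Ant_\Cl(\sigma)>1-\epsilon$.
\end{theorem}

\section{Conclusions}

Complete statistical knowledge of a finite environment does not always allow a standard of proof to be applied by an algorithm. Stronger assumptions about counterfactuals narrow the bounds on responsibility. They also take exact attribution from polynomial time to \exptime-completeness, and then, for independent time-varying noise, to undecidability.

Choosing a strategy remains easy. If $\sigma$ stops almost surely, its unconditional probability of passive responsibility is $\mu(\Av)-\Pr(\sigma\text{ wins})$. The first term does not depend on $\sigma$, and the second does not depend on $\mu$. An optimal reachability policy therefore minimizes this probability in all models at once.

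We have not established hardness for the upper bound over $\Seq$, nor tight bounds in the size of the formula. The complexity of approximating attribution over $\Ind$ and $\Mar$ is also left open.

\newpage
\section{Supplementary Material}

We begin with the reductions, starting from the main theorem. The structural results and the correctness of the algorithms follow, and their proofs do not use the reductions.

\subsection{Hardness Proofs}

In every reduction $\omega=\Box\neg\mathit{safe}$, and the domain has absorbing states $\goal$ and $\sink$. An answer names the next state, and makes $\mathit{safe}$ true exactly when that state is $\goal$. The first move selects a \emph{branch}. Unless stated otherwise, within a branch one move advances a finite Markov chain and all other moves lead to $\sink$. Thus $\Av$ is the event that some chain reaches $\goal$. A chain that is not mentioned in a step waits deterministically.

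The strategy $\sigma$ always selects a branch that cannot reach $\goal$. The empty history is then abandoned, so by Theorem~\ref{thm:ipr} passive and inexcusable responsibility coincide.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 is the classical encoding of polynomials by automata \citep{Tur69,SS78}. The secret role of the examiner adapts the consistency test of multi-prover proof systems \citep{FRS94}.

\medskip\noindent\emph{Step 1: evaluating a polynomial.}
Fix a $\Sigma^0_1$-complete set $K\subseteq\mathbb N$. By the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat93}, there is $P\in\mathbb Z[y_0,\dots,y_k]$ such that $m\in K$ iff $P(m,y_1,\dots,y_k)=0$ for some $y_1,\dots,y_k\in\mathbb N$.

Let $\Gamma=\{0,\dots,k,\star,\#\}$. For $v\in\Gamma^*$, let $y(v)$ count the occurrences of the letters $0,\dots,k$. Call $v$ \emph{well formed} if it belongs to $0^*\star\{1,\dots,k\}^*\#$.

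Let $\mathbf m(v)$ be the row vector of the values at $y(v)$ of all monomials of degree at most $\deg P^2$. Then $\mathbf m(\lambda)$ is the unit vector of the monomial $1$. By the binomial theorem, $\mathbf m(vb)=\mathbf m(v)M_b$ for nonnegative integer matrices $M_b$. Choose a rational $c>0$ such that every row of every $cM_b$ has sum at most $1$.

A \emph{marker} starts on the monomial $1$. On letter $b$ it moves according to $cM_b$, and with the remaining probability it is lost forever. After $v$, its distribution over the monomials is $c^{|v|}\mathbf m(v)$.

Given a sign $z\in\{+1,-1\}$, define the \emph{score} as follows. It is $0$ if $v$ is not well formed or the marker is lost. Otherwise it is $z\cdot\mathbf 1[\text{marker on }1]$ minus the coefficient in $P^2$ of the marker's monomial. For well-formed $v$,
\begin{equation}\label{eq:score}
\mathbb E[\text{score}]=\mathbb E\bigl[z\cdot\mathbf 1[\text{marker on }1]\bigr]-c^{|v|}P(y(v))^2 .
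\end{equation}
The first term is always at most $c^{|v|}$. It equals $c^{|v|}$ if $z=+1$, and it is $0$ if $z$ is fair and independent of the marker. Let $C\ge1$ be an integer bounding the absolute value of the score.

\medskip\noindent\emph{Step 2: the domain.}
Add an end letter $\dashv$, and put $\kappa=1/(|\Gamma|+1)$ and $\varepsilon=\kappa/3$. At step $0$ the agent selects one of four branches.

The \emph{lottery} goes at once to $\goal$ with a probability $\gamma$, fixed in Step 6, and otherwise to $\sink$. The other branches are entered deterministically. The \emph{idle} branch never reaches $\goal$. It offers a deterministic move $\mathtt{wait}$ and a move $\mathtt{toss}$ that is answered by a fair coin.

The remaining branches are the \emph{worker} and the \emph{examiner}. At step $1$ the examiner becomes a \emph{selector} with probability $\varepsilon$ and an \emph{inspector} otherwise. Later steps are grouped into rounds $0,1,\dots$ of the following form.
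\begin{enumerate}
\item \emph{Letter step.} The worker and the inspector each draw a uniform letter of $\Gamma\cup\{\dashv\}$. Each remembers its \emph{last letter} in $\Gamma$, initially $0$. On $\dashv$, the inspector takes its last letter as its \emph{report}. The selector continues with probability $\kappa$, reports $\mathtt{yes}$ with probability $\kappa$, and reports $\mathtt{quit}$ otherwise.
\item \emph{Sign step.} If the worker's word so far belongs to $0^*\star$, the worker draws a fair sign $z$.
\item \emph{Work step.} On a letter of $\Gamma$, the worker moves its marker. On $\dashv$, it reports its last letter with probability $1/2$, $\mathtt{yes}$ with probability $(1+\text{score}/C)/4$, and $\mathtt{no}$ otherwise.
\item \emph{Exit steps.} There is one step for each report in $\Gamma\cup\{\mathtt{yes},\mathtt{no},\mathtt{quit}\}$. A chain holding that report \emph{exits}: it goes to $\goal$ with probability $1/4$ and to $\sink$ otherwise.
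\end{enumerate}
This requires finitely many states. Both chains exit almost surely. They exit at the same step iff they make the same report in the same round.

Let $h^m$ be the history that enters the idle branch, waits until the sign step of round $m$, tosses, and sees heads. For $\mu\in\Ind$, the event $[h^m]$ is, up to a null set, a condition on the single table of that step. After conditioning, the tables are still independent, only that table changes its law, and its deterministic entries stay deterministic. Outside the idle branch, the only transition affected is the drawing of $z$ in round $m$. All probabilities below are conditional on $[h^m]$.

\medskip\noindent\emph{Step 3: simultaneous exits.}
Let $s$ be the probability that the worker and the examiner exit at the same step. Let $J$ be the probability that at least one of them reaches $\goal$. Each does so with probability $1/4$.

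Whether a chain exits at a given step is determined before that step, and its exit uses a fresh table. So the probability that they exit at different steps and both reach $\goal$ is $(1-s)/16$. The probability that they exit together and both reach $\goal$ lies between $0$ and $s/4$. The lottery depends only on $f_0$ and is independent of both chains. Hence
\begin{equation}\label{eq:J}
\frac{7-3s}{16}\le J\le\frac{7+s}{16},\qquad R_\mu(h^m)=\gamma+(1-\gamma)J .
\end{equation}
Either extreme is attained, without changing $s$, by making the two success events identical or disjoint at every exit step. Put
\[
s_0=\frac{1-\varepsilon}{2}+\frac{\varepsilon\kappa}{4(1-\kappa)}<1 .
\]

\medskip\noindent\emph{Step 4: some model in $\Mar$ has $s=s_0$, and if $m\in K$ some has $s>s_0$.}
Fix an infinite word $\alpha=\alpha_0\alpha_1\cdots$ over $\Gamma$. At the letter step of round $j$, draw one uniform letter and give it to the worker and the inspector, whatever their states. Let the selector continue if the letter is $\alpha_j$, report $\mathtt{yes}$ if it is $\dashv$, and quit otherwise. At sign steps, use one coin for $\mathtt{toss}$ and for $z$, with heads meaning $+1$. Couple the exits in either way described in Step 3, and draw all other entries independently.

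This is a model in $\Mar$. Given $[h^m]$, a sign drawn in round $m$ equals $+1$. The inspector exits with the worker with probability $1/2$. The selector reports $\mathtt{yes}$ in round $j$ exactly when the worker has read $\alpha_0\cdots\alpha_{j-1}$ followed by $\dashv$, which has probability $\kappa^{j+1}$. Therefore
\[
s=s_0+\frac{\varepsilon}{4C}\sum_{j\ge0}\kappa^{j+1}\,\mathbb E[\text{score after }\alpha_0\cdots\alpha_{j-1}] .
\]
For $\alpha=000\cdots$ no prefix is well formed, so $s=s_0$. If $m\in K$, take a well-formed $v$ that begins with $0^m\star$ and has $P(y(v))=0$. Let $\alpha=v000\cdots$. Its only well-formed prefix is $v$, whose expected score is $c^{|v|}$ by \eqref{eq:score}. So $s>s_0$.

The law of a table needs to depend on time only through $\alpha_j$, which is eventually constant. This justifies the remark about time invariance in the main text.

\medskip\noindent\emph{Step 5: if $m\notin K$, every model in $\Ind$ has $s\le s_0$.}
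Run both an inspector and a selector on the tables $f_2,f_3,\dots$, from the examiner's two possible histories after step $1$. The actual role depends only on $f_1$, so it is independent of these runs and of the worker's run. Hence
\[
s=(1-\varepsilon)s_I+\varepsilon s_S,
\]
where $s_I$ and $s_S$ are the probabilities that the respective run exits with the worker. Let $e$ be the probability that the worker and the inspector draw different words, up to and including $\dashv$.

Let $Z$ be the event that these two draw $\dashv$ in the same round with the same last letter. Then $s_I=\Pr(Z)/2$. Suppose their words first differ in round $j$. If one of the two letters is $\dashv$, then $Z$ fails. Otherwise the worker draws $\dashv$ in round $j+1$ with conditional probability $\kappa$, and then $Z$ fails too. Summing over $j$ gives
\begin{equation}\label{eq:sI}
s_I\le(1-\kappa e)/2 .
\end{equation}

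To bound $s_S$, define a \emph{shadow worker}. At letter steps it copies the inspector's letter. At every other step it applies the table to its own history. By induction on time, it coincides with the worker whenever the worker and the inspector draw the same word.

Until they exit, the inspector and the selector take random steps only at letter steps. Their letters and reports are therefore almost surely functions of the letter-step tables. Condition on all of these tables. The shadow then reads a fixed word $v$ followed by $\dashv$. Its other steps use independent tables, so they have the prescribed probabilities, except possibly for a sign drawn in round $m$. Its expected score is at most $0$ in each case:
\begin{itemize}
\item If $v$ is not well formed, the score is $0$.
\item If $v$ is well formed and $y_0(v)\ne m$, then $z$ is fair and independent of the marker. The first term of \eqref{eq:score} vanishes.
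\item If $v$ is well formed and $y_0(v)=m$, then $P(y(v))^2\ge1$ because $m\notin K$. The first term of \eqref{eq:score} is at most $c^{|v|}$.
\end{itemize}
So the shadow reports $\mathtt{yes}$ with conditional probability at most $1/4$. The selector can exit with the worker only if both report $\mathtt{yes}$, and the selector does so with probability $\kappa/(1-\kappa)$. Thus
\begin{equation}\label{eq:sS}
s_S\le e+\frac{\kappa}{4(1-\kappa)} .
\end{equation}
Combining \eqref{eq:sI} and \eqref{eq:sS}, and using $\varepsilon=\kappa/3\le 1/3$,
\[
s\le s_0+e\Bigl(\varepsilon-\frac{(1-\varepsilon)\kappa}{2}\Bigr)\le s_0 .
\]

\medskip\noindent\emph{Step 6: the threshold.}
The rationals $J_-=(7-3s_0)/16$ and $J_+=(7+s_0)/16$ are below $1/2$ and do not depend on $m$. Define $\D_\pm$ by choosing $\gamma$ with $\gamma+(1-\gamma)J_\pm=1/2$. By \eqref{eq:J} and Steps 4 and 5, if $m\notin K$ then $\lo_\Cl(h^m)=1/2$ in $\D_-$ and $\up_\Cl(h^m)=1/2$ in $\D_+$. If $m\in K$, the first value is below $1/2$ and the second is above $1/2$. This proves hardness.

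\medskip\noindent\emph{Step 7: approximation.}
Take any arena, any $h$ of length $n$ with $p(h)>0$, and $\mu\in\Ind$. Let $t\ge n$, and suppose that some $h_\tau(w)$ with $|w|=t$ ends in a live state. Given $\F_t$, a continuation of it visits $G$ within $|Q|$ steps with probability at least $d^{-|Q|}$. Applying this to $j$ consecutive blocks gives
\[
0\le R_\mu(h)-\mu(\Av_{n+j|Q|}\mid[h])\le(1-d^{-|Q|})^j ,
\]
uniformly in $\mu$.

Since $\mu([h])=p(h)$ is constant, the truncated probability is a multilinear function of the laws of finitely many finite tables. For both $\Ind$ and $\Mar$, each law ranges over a rational polytope. The extrema are attained at tuples of vertices and can be computed. So the bounds are computable to any precision. Strict comparisons with a rational are then in $\Sigma^0_1$, and weak comparisons and equality are in $\Pi^0_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pn}]
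Given $m$, take the worker as the first chain and the examiner as the second. Give the worker a finite round counter, and let it set $z=+1$ when it would draw $z$ in round $m$. Steps 3--5 now apply to $J$ and $s$ without conditioning. The probability of necessity is $(J-1/4)/(3/4)$. Its lower bound equals $(4J_--1)/3$ iff $m\notin K$, and its upper bound equals $(4J_+-1)/3$ iff $m\notin K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ant}]
For a probabilistic finite automaton with rational probabilities and alphabet $\Gamma$, let $\mathit{acc}(v)$ be the acceptance probability of $v$, and let $\mathit{val}=\sup_v\mathit{acc}(v)$. For every fixed $0<\eta<1/2$, no algorithm distinguishes $\mathit{val}\le\eta$ from $\mathit{val}>1-\eta$ \citep{CL89,MHC03}. Choose $\eta=1/b\le\epsilon/2$ with $b$ an integer.

The domain has an \emph{actual} branch and a \emph{simulator}, which stores a state of the automaton. A round consists of the following steps.
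\begin{enumerate}
\item Each chain draws a uniform letter of $\Gamma\cup\{\dashv\}$.
\item There is one \emph{check} for each letter. At the check for its own letter, the actual chain rolls a fair $b$-sided die. At the check for its own letter, the simulator goes to $\goal$ with probability $1-\eta$.
\item The simulator performs the automaton's transition on its letter. On $\dashv$, it goes to $\goal$ if its state is accepting and to $\sink$ otherwise.
\end{enumerate}
The strategy $\sigma$ follows the actual branch and stops after the first round with letter $\dashv$. It stops almost surely. Every $v\in\Gamma^*$, followed by $\dashv$, is spelled by some $\omega$-play. For each such play $h$ we claim
\[
(1-\eta)\,\mathit{acc}(v)\le\lo_\Cl(h)\le\mathit{acc}(v).
\]

For the right inequality, give both chains the same letter. At a check, use one die for both chains, and let the simulator continue iff the die shows the face that $h$ records at that time. Use any fixed face if $h$ records none. This defines a model in $\Mar$. Given $[h]$, the simulator reads $v$ and continues through every check, so $R_\mu(h)=\mathit{acc}(v)$.

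For the left inequality, let $\mu\in\Seq$ and condition on $[h]$. By Theorem~\ref{thm:cond}, the simulator keeps its prescribed probabilities whenever the actual chain is deterministic. We use backward induction on the rounds of $h$. The claim is that, given any past, the simulator reaches $\goal$ with probability at least $1-\eta$ times the acceptance probability of the rest of $v$ from its current state.

If it draws a letter other than the actual one, the actual chain is deterministic at the simulator's check. It then reaches $\goal$ with probability at least $1-\eta$. If it draws the actual letter, it either reaches $\goal$ at the check or performs the third step with the prescribed probabilities. In that case the claim follows from the induction hypothesis, or directly if the letter is $\dashv$.

Thus $(1-\eta)\mathit{val}\le\Ant_\Cl(\sigma)\le\mathit{val}$. Since $\eta\le\epsilon$ and $(1-\eta)^2\ge1-\epsilon$, the theorem follows.
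\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:seq}]
Consider a game given by a position $v_0\in\{0,1\}^m$ and a CNF $\varphi(v,b,v')$ with $r$ clauses, each on three distinct variables. At position $v$, an adversary picks a bit $b$. A chooser must then pick a next position $v'$ that satisfies $\varphi(v,b,v')$.

Deciding whether the chooser can continue forever is \exptime-hard, because alternating polynomial space equals \exptime \citep{CKS81}. Positions encode configurations of a halting alternating machine, with auxiliary bits that express the transition relation in CNF. The bit $b$ resolves universal choices. Accepting configurations loop, and rejecting ones have no successor.

Let $h$ be one deterministic move to $\sink$. There are $m+1$ other branches. Chain $0$ stores $b$, and chain $i\ge1$ stores the $i$-th bits of $v$ and $v'$, starting with $v=v_0$. Put $\eta=1/(m+1)$. A round consists of the following steps.
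\begin{enumerate}
\item Chain $0$ draws a fair bit $b$.
\item Each chain $i\ge1$ draws a fair bit $v'_i$. Chain $0$ goes to $\goal$ with probability $1/2$.
\item There is one step for each clause and each of its seven satisfying assignments. Every chain whose bits contradict the assignment goes to $\goal$ with probability $1/2$.
\item Every chain goes to $\sink$ with probability $1/2$.
\item Every remaining chain goes to $\goal$ with probability $1-\eta$. Then $v'$ replaces $v$.
\end{enumerate}
The domain has polynomial size. Let $W(v)$ be the supremum, over sequential couplings, of the probability that no chain ever reaches $\goal$, starting a round at $v$ with all chains present. Then $\lo_\Seq(h)=1-W(v_0)$.

The second step avoids $\goal$ with probability $1/2$. A coupling can make this event coincide with any chosen $v'$, by drawing the complement of $v'$ otherwise. Suppose that $(v,b,v')$ violates $j(v,b,v')$ clauses. Then exactly $6r+j(v,b,v')$ steps of the third item put some chain at risk. Each avoids $\goal$ with conditional probability at most $1/2$, with equality for a common coin.

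In the fourth step, let $1/2-e$ be the probability that all chains go to $\sink$. For each chain, the probability that it does so while some other does not is $e$. So some but not all do so with probability at most $(m+1)e$. None does with probability at most $1/2$. From this step on, $\goal$ is therefore avoided with probability at most
\[
\tfrac12-e+\eta(m+1)e+\tfrac12\eta W(v')=\tfrac12\bigl(1+\eta W(v')\bigr),
\]
and common coins approach this value. With $\beta=2^{-1-6r}$, we obtain
\[
W(v)=\frac12\sum_{b\in\{0,1\}}\max_{v'}\ 2^{-j(v,b,v')}\,\frac{\beta\,(1+\eta W(v'))}{2}.
\]
Let $W^*=\beta/(2-\beta\eta)$, the solution of $W^*=\beta(1+\eta W^*)/2$. Applying the equation at a maximizer of $W$ gives $W\le W^*$.

If $W(v)=W^*$, then for each $b$ some $v'$ has $j(v,b,v')=0$ and $W(v')=W^*$. So the chooser wins from $v$. Conversely, applying the equation at a minimizer of $W$ among the chooser's winning positions gives $W\ge W^*$ on those positions. Hence the chooser wins iff $\lo_\Seq(h)=1-W^*$.
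\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ipr}--\ref{thm:seq}}

\begin{proof}[Proof of Theorem~\ref{thm:ipr}]
If $h_t$ is winning, modify $\sigma$ to follow a winning strategy after $h_t$. If a good history $h_\tau(w)$ extends $h_{t^*}$, modify $\sigma$ to complete $w$ after $h_{t^*}$ and stop. In both cases the new strategy wins against $\tau$. It dominates $\sigma$, because wherever it was modified either it always wins or $\sigma$ never does.

Conversely, let $\sigma'$ dominate $\sigma$ and win against $\tau$. Let $h_t$ be the first prefix of $h$ after which the two strategies choose differently. If $t\ge t^*$, the play of $\sigma'$ is a good history extending $h_{t^*}$.

If $t<t^*$, then $\sigma$ wins against some $\tau_1\in\Sigma_\D\cap[h_t]$. Take any $\tau_2\in\Sigma_\D\cap[h_t]$. Let $\tau_3\in\Sigma_\D$ agree with $\tau_1$ on the words that begin with $a_0\cdots a_t$, and with $\tau_2$ elsewhere. Then $\sigma$ wins against $\tau_3$, and hence so does $\sigma'$. But $\sigma'$ has the same play against $\tau_3$ and $\tau_2$. So $h_t$ is winning.

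For the second claim, condition a model on $[h_{t^*}]$ and keep the answers below $a_0\cdots a_{t^*-1}$. The result is a model of the restarted arena in the same class. For $\All$ this follows by dividing probabilities, for $\Seq$ by the tower property, and for $\Ind$ and $\Mar$ by independence of the later tables. Every model of the restarted arena in the class arises in this way: use it after $h_{t^*}$, and draw all remaining answers or table entries independently.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\mu\in\Seq$ and $\nu=\mu(\cdot\mid[h])$. For $t\le n$ and $E\in\F_t$, iterating the definition of $\Seq$ gives $\mu(E\cap[h])=r_t\,\mu(E\cap[h_t])$. So $\nu$ agrees with $\mu(\cdot\mid[h_t])$ on $\F_t$.

Let $t<n$, let $E$ be an atom of $\F_t$ with $\nu(E)>0$, and let $X=\{\tau(wa)=x\}$. Then
\[
\nu(X\mid E)=\frac{\mu(X\cap[h_{t+1}]\mid E)}{p_t}\le\frac{p(x\mid h_\tau(w),a)}{p_t}.
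\]
For $t\ge n$ we have $[h]\in\F_t$, and \eqref{eq:budget} holds with equality.

Conversely, given $\nu$, build $\mu$ level by level. At an atom of $\F_t$ that is $\nu$-null, draw the next answers independently according to $p$. At any other atom, use the conditional law under $\nu$ with probability $p_t$. With probability $1-p_t$, draw the next answers independently, giving $wa$ the answer $x$ with probability
\[
\frac{p(x\mid h_\tau(w),a)-p_t\,\nu(\tau(wa)=x\mid\F_t)}{1-p_t}.
\]
For requests, these numbers are nonnegative by \eqref{eq:budget}. For $wa=a_0\cdots a_t$, they are nonnegative and vanish at $x_t$. The conditional marginals of the mixture are given by $p$, so $\mu\in\Seq$. The event $[h]$ occurs exactly when the first option is taken at every $t<n$. Hence $\mu(\cdot\mid[h])=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We use two elementary facts. First, a measure is a model at state $q$ iff, for each move $a$, the answer $x$ to $a$ has law $p(\cdot\mid q,a)$ and, given $x$, the answers below $a$ form a model at $\delta(q,a,x)$. The subtrees of different moves can be coupled arbitrarily.

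Second, finitely many events of probabilities $b_i$, in separate spaces, can be coupled so that their union has probability $\max_ib_i$, or $\min\{1,\sum_ib_i\}$. No coupling goes outside this range. These are the Fr\'echet bounds.

\medskip\noindent\emph{The empty history.}
Let $L_m(q)$ and $U_m(q)$ be the least and greatest probabilities of $\Av_m$ over models at $q$. They equal $1$ on $G$. Outside $G$ they start at $0$ and, by the two facts, satisfy
\[
L_{m+1}(q)=\max_aL_m(q,a),\qquad U_{m+1}(q)=\min\Bigl\{1,\sum_aU_m(q,a)\Bigr\}.
\]
The first recurrence is value iteration, so $L_m$ increases to $L$. Hence $\mu(\Av)\ge L(q)$ for every model at $q$. These models form a weakly compact set, and each $\Av_m$ is clopen. The sets $\{\mu:\mu(\Av_m)\le L(q)\}$ are thus nonempty, closed and nested. Any model in their intersection has $\mu(\Av)=L(q)$.

Exchanging suprema shows that $\sup_\mu\mu(\Av)$ is $U_\infty(q)=\lim_mU_m(q)$. The vector $U_\infty$ is a fixed point of the second recurrence. It is feasible for the linear program defining $U$, and is positive exactly on the live states.

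Let $V$ be feasible, and suppose that the maximum $\rho$ of $V(q)/U_\infty(q)$ over live states exceeds $1$. Choose a maximizer $q$ nearest to $G$. Then $U_\infty(q)<1$, so $q\notin G$ and $U_\infty(q)=\sum_aU_\infty(q,a)$. Some successor of $q$ is nearer to $G$, and so has ratio below $\rho$. This gives
\[
V(q)\le\sum_aV(q,a)<\rho\,U_\infty(q),
\]
a contradiction. Hence $V\le U_\infty$, and $U=U_\infty$.

\medskip\noindent\emph{General histories.}
If some $q_t$ is in $G$, both formulas correctly give $1$. Otherwise let $E_t$ be the event that $G$ is reached by a word beginning with $a_0\cdots a_{t-1}b$ for some $b\in B_t$. On $[h]$ we have $\Av=\bigcup_tE_t$. By the above, $\mu(E_t\mid[h_t])$ lies in $[\ell_t,u_t]$, and both ends can be approached. Since $\mu([h]\mid[h_t])=r_t$,
\[
1-\frac{1-\ell_t}{r_t}\le\mu(E_t\mid[h])\le\frac{u_t}{r_t}.
\]
So the stated expressions are valid bounds.

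For sharpness, build models at $q_n,q_{n-1},\dots,q_0$ in turn. Let $\xi_t$ be the probability, in the model at $q_t$ and given the rest of $h$, that none of $E_t,\dots,E_n$ occurs. We can make $\xi_n$ approach $1-\ell_n$ or $1-u_n$.

For $t<n$, use the model at $q_{t+1}$ below the move $a_t$ and the answer $x_t$, and any models below its other answers. In this subtree, the event that the rest of $h$ occurs without $E_{t+1},\dots,E_n$ has probability $r_t\xi_{t+1}$. The event $E_t$ depends only on the other subtrees. We may therefore couple the two with minimal or maximal overlap. Up to arbitrarily small errors, this yields
\[
\xi_t=\min\{\xi_{t+1},\,(1-\ell_t)/r_t\}\qquad\text{or}\qquad \xi_t=\max\{0,\,\xi_{t+1}-u_t/r_t\}.
\]
Unfolding these recurrences gives the two formulas for $1-\xi_0$.

\medskip\noindent\emph{Anticipation.}
Form the product of the arena with the transducer of $\sigma$, keeping the edges of positive probability. The number $\ell_t$ depends only on the vertex $z$ reached by $h_t$, so write it as $\ell(z)$. Call $z$ \emph{relevant} if it lies on an $\omega$-play. Let $r(z)$ be the largest probability of a path from $z$ to a stopping vertex outside $G$. It is attained on a simple path and is computable by a shortest-path algorithm with products in place of sums. Then
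\[
\Ant_\All(\sigma)=\max_{z\text{ relevant}}\Bigl(1-\frac{1-\ell(z)}{r(z)}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Hardness was proved above. By Theorem~\ref{thm:cond}, we optimize $\nu(\Av)$ over the measures on $[h]$ that satisfy \eqref{eq:budget}. Under such a measure, a request whose type is not live almost surely never leads to $G$. Fix a rule for which requests are dropped when a count is capped. Call the requests counted in $\M_N$ \emph{tracked}.

\medskip\noindent\emph{From policies to measures.}
Given a memoryless policy of $\M_N$, draw the vector $k$ as it prescribes. Distribute the answers uniformly at random among the tracked requests of each type. Answer the other requests independently according to $p$. This satisfies \eqref{eq:budget}, and $\nu(\Av)$ is at least the probability of reaching the target.

For $N=1$, we may instead give each untracked live request the answer of the tracked request of its type. By induction, such a tracked request exists until $G$ is reached. Then $\nu(\Av)$ equals the probability of reaching the target.

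\medskip\noindent\emph{From measures to policies.}
Given $\nu$, summing \eqref{eq:budget} shows that the conditional law of the tracked answer counts is a decision. Decisions form a convex set, so $\nu$ induces a history-dependent policy of $\M_N$. This policy reaches the target with probability at most $\nu(\Av)$. Taking $N=1$ completes the proof for the lower bound.

Now let $N=d^{|Q|}$. From a state with $N$ requests of a live type, the target can be reached surely. To see this, fix a path of at most $|Q|$ transitions from that type to $G$. Split the requests into groups of $d$. Within a group, generate the answers from the points $\zeta+i/d \bmod 1$ for $0\le i<d$, where $\zeta$ is uniform and each answer occupies a half-open interval of length equal to its probability. Every group contains the next answer on the path. So at least a fraction $1/d$ of the requests advances at each step, and one reaches $G$.

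Follow the policy induced by $\nu$ until a count first exceeds $N$ before capping, and then switch to this sure policy. Before the switch, every live request is tracked. The resulting policy therefore reaches the target with probability at least $\nu(\Av)$. This completes the proof for the upper bound.

\medskip\noindent\emph{Complexity.}
Put $b=|Q||A||O|$. The MDP has at most $1+(n+1)(N+1)^b$ states, and each has at most $(N+1)^b$ outcome vectors. Its decisions form a simplex cut by at most $b$ inequalities. So every extreme decision has at most $b+1$ nonzero coordinates, and all extreme decisions can be listed in exponential time. Restricting to them gives a finite MDP with the same values. Its size is exponential in the arena and linear in $n$, and we solve it in time polynomial in that size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
For passive responsibility, the table collects Theorems~\ref{thm:all}--\ref{thm:ant}. The hardness results carry over to inexcusable responsibility, since the two notions coincide in every reduction.

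Winning prefixes are found by solving a reachability game on the arena. Abandoned prefixes are found by graph reachability in its product with $\sigma$. Both take polynomial time, so Theorem~\ref{thm:ipr} transfers the upper bounds for attribution.

Finally, consider inexcusable anticipation over $\All$. Its value is $1$ if some relevant vertex is winning. Otherwise, since a play stays abandoned once it is abandoned, the value is the maximum in the proof of Theorem~\ref{thm:all}, restricted to abandoned vertices.
\end{proof}

\end{document}
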